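\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\dif}{\mathrm{d}}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rnum}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sd}{sd}

\begin{document}
\title[An elementary Berry-Ess\'{e}en bound for fOU processes]{An elementary proof of the Berry-Ess\'{e}en bound for the Drift Estimation of Fractional Ornstein-Uhlenbeck Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the Berry-Ess\'{e}en bound of Chen, Kuang and Li for the least squares estimator of the drift of a fractional Ornstein-Uhlenbeck process, for every Hurst index $H\in[\frac12,\frac34]$. Each value of the distribution function of the estimator is a tail probability of a positive Gaussian quadratic form, which we estimate by Fourier inversion. Neither Stein's method nor a fourth moment theorem is used.
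\end{abstract}
\maketitle

\section{Introduction}

Let $B^H$ be a fractional Brownian motion with known Hurst index $H\in[\frac12,\frac34]$. The fractional Ornstein-Uhlenbeck (fOU) process with drift parameter $\theta>0$ solves
\begin{equation}\label{fOU}
\dif X_t=-\theta X_t\,\dif t+\dif B^H_t,\qquad X_0=0,\qquad 0\le t\le T.
\end{equation}
Hu and Nualart \cite{HN} introduced the least squares estimator
\begin{equation}\label{LSE}
\hat\theta_T=\theta-\frac{\int_0^T X_t\,\dif B^H_t}{\int_0^T X_t^2\,\dif t},
\end{equation}
whose numerator is a Skorohod integral. They proved that it is asymptotically normal for $H<\frac34$, and the endpoint $H=\frac34$ was added in \cite{HNZ}. The limiting variance is $\theta\sigma_H^2$, where
\begin{equation}\label{sigma}
\sigma_H^2=
\begin{cases}
(4H-1)\Big(1+\dfrac{\Gamma(3-4H)\Gamma(4H-1)}{\Gamma(2H)\Gamma(2-2H)}\Big), & H\in[\frac12,\frac34),\\[2mm]
4/\pi, & H=\frac34.
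\end{cases}
\end{equation}

Chen, Kuang and Li \cite{CKL} bounded the Kolmogorov distance in these limit theorems. They apply a Malliavin-Stein inequality of Kim and Park \cite{KP}, which calls for estimates of three contractions and for the asymptotics of singular fourfold integrals. For $H\in(\frac58,\frac34)$ their rate was also found in \cite{JLW}. Improved bounds, for Gaussian noises with stationary increments, are due to Balde, Belfadli and Es-Sebaiy \cite{BBE}; see the accounts in \cite{CL,EA}. Es-Sebaiy and Alazemi \cite{EA} bound the Kolmogorov distance for a general class of ratios in terms of third and fourth cumulants, by means of hypercontractivity and the optimal fourth moment theorem \cite{NP}. The related moment estimators are studied with Malliavin calculus in \cite{DEKN,TY,Dou}.

The purpose of this paper is to prove the theorem of \cite{CKL}, in the following form, by elementary means.

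\begin{theorem}\label{main}
Let $\Phi$ be the standard normal distribution function and let $\beta=\min\{\frac12,\,3-4H\}$. If $H\in[\frac12,\frac34)$, there is a constant $C_{\theta,H}$ such that for all large $T$,
\begin{equation}\label{bound1}
\sup_{z\in\Rnum}\abs{P\bigg(\sqrt{\frac{T}{\theta\sigma_H^2}}\,(\hat\theta_T-\theta)\le z\bigg)-\Phi(z)}\le\frac{C_{\theta,H}}{T^{\beta}}.
\end{equation}
If $H=\frac34$, there is a constant $C_\theta$ such that for all large $T$,
\begin{equation}\label{bound2}
\sup_{z\in\Rnum}\abs{P\bigg(\sqrt{\frac{T}{\theta\sigma_H^2\log T}}\,(\hat\theta_T-\theta)\le z\bigg)-\Phi(z)}\le\frac{C_{\theta}}{\log T}.
\end{equation}
\end{theorem}

For $H\ne\frac58$ this is the statement of \cite{CKL}. For $H=\frac58$ it has the exponent $\frac12$ in place of $\frac38-$. In view of the later work cited above, we claim no novelty for the rates; the contribution is the proof.

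The proof rests on the following observation. For $u>0$, the event $\{\hat\theta_T\le u\}$ says that $u\int_0^TX_t^2\,\dif t+\frac12X_T^2$ is at least a certain constant. This variable is the squared norm of $X$ in $L^2(\mu)$, where $\mu$ is $u$ times Lebesgue measure plus an atom at $T$. It is therefore a sum of independent weighted chi-square variables, and a few lines of Fourier analysis bound its distance from the normal law by one integral of the covariance. This replaces the theorems of \cite{KP} and \cite{NP}. There are no contraction norms or fourth cumulants to estimate, and hypercontractivity is not needed because $X_T^2$ is part of the norm. The case $H=\frac34$ differs from the others only in the evaluation of one variance.

Several ingredients are borrowed. The pathwise expression for $\hat\theta_T$ is from \cite{HN}. Clearing the denominator for each $z$ in a central range, and treating the other $z$ by monotonicity, is the scheme of \cite[Theorem 3.1]{EA}, the closest argument we know. Comparison with the stationary solution is standard (see \cite{DEKN,Dou}), and the $L^{3/2}$ bound on a third cumulant appears in \cite{BBNP}. The Fourier estimate in Proposition~\ref{quad} is a case of the classical Berry-Ess\'{e}en theorem \cite[Chapter XVI]{Fel} in which the usual proof needs no smoothing.

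Section~\ref{sec pre} recalls the covariance of the stationary process and proves the estimate for quadratic forms. Section~\ref{sec prf} contains the proof of Theorem~\ref{main}.

\section{Preliminary}\label{sec pre}

We write $\sd(F)$ for the standard deviation of a random variable $F$. The positive constants $c$, $C$ and those implied by $O(\cdot)$ depend only on $\theta$ and $H$.

Extend $B^H$ to $\Rnum$ and let $Y_t=\int_{-\infty}^te^{-\theta(t-s)}\,\dif B^H_s$. Then $Y$ is a centered stationary Gaussian process and $X_t=Y_t-e^{-\theta t}Y_0$. We use two standard formulas for $r(t)=\E(Y_0Y_t)$, see \cite[Section 2]{CKM}:
\begin{align}
r(t)&=c_H\int_{\Rnum}e^{itx}\frac{\abs{x}^{1-2H}}{\theta^2+x^2}\,\dif x,\qquad c_H=\frac{\Gamma(2H+1)\sin\pi H}{2\pi},\label{spec}\\
r(t)&=H(2H-1)\theta^{-2}\,t^{2H-2}+O(t^{2H-4}),\qquad t\to\infty.\label{tail}
\end{align}
For $H=\frac12$ they follow from $r(t)=e^{-\theta\abs{t}}/(2\theta)$. For $H>\frac12$, $r$ is the convolution of this function with $H(2H-1)\abs{t}^{2H-2}$, and they follow by taking Fourier transforms and by Taylor's formula, respectively.

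The only normal approximation we need is the following one.

\begin{proposition}\label{quad}
Let $X$ be a continuous centered Gaussian process on $[0,T]$ with covariance $R$, and let $\mu$ be a finite positive measure on $[0,T]$. If $S=\int X_t^2\,\mu(\dif t)$ has $\sd(S)>0$, then
\begin{equation*}
\sup_{x\in\Rnum}\abs{P\Big(\frac{\E S-S}{\sd(S)}\le x\Big)-\Phi(x)}\le\frac{64}{\sd(S)^3}\int\Big(\int\abs{R(s,t)}^{3/2}\mu(\dif s)\Big)^2\mu(\dif t).
\end{equation*}
\end{proposition}

\begin{proof}
Let $\lambda_j\ge0$ be the eigenvalues of the operator on $L^2(\mu)$ with kernel $R/\sd(S)$. The coordinates of $X$ in an orthonormal eigenbasis are jointly Gaussian and uncorrelated. Hence Parseval's identity gives
\[
F:=\frac{\E S-S}{\sd(S)}=\sum_j\lambda_j(1-\xi_j^2),\qquad 2\sum_j\lambda_j^2=1,
\]
with independent standard normal $\xi_j$. Put $\kappa=\sum_j\lambda_j^3$. By the arithmetic-geometric mean inequality $3\abs{abc}\le\abs{ab}^{3/2}+\abs{bc}^{3/2}+\abs{ca}^{3/2}$ and symmetry,
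\begin{align*}
\sd(S)^3\kappa&=\iiint R(s,t)R(t,u)R(u,s)\,\mu(\dif s)\mu(\dif t)\mu(\dif u)\\
&\le\int\Big(\int\abs{R(s,t)}^{3/2}\mu(\dif s)\Big)^2\mu(\dif t).
\end{align*}
So it suffices to show that $\abs{P(F\le x)-\Phi(x)}\le64\kappa$. We may assume that $64\kappa\le1$, and then every $\lambda_j\le\frac14$.

We have $\E e^{iyF}=e^{g(y)}$ with $g(y)=\sum_j\big(i\lambda_jy-\frac12\log(1+2i\lambda_jy)\big)$. Since $2\sum_j\lambda_j^2=1$,
\[
g'(y)+y=\sum_j\frac{4i\lambda_j^3y^2}{1+2i\lambda_jy},\qquad\text{and so}\qquad\abs{g(y)+\frac{y^2}{2}}\le\frac43\kappa\abs{y}^3.
\]
Bernoulli's inequality $1+pv\ge(1+v)^p$, with $p=16\lambda_j^2\le1$ and $v=y^2/4$, gives
\[
\big|e^{g(y)}\big|=\prod_j(1+4\lambda_j^2y^2)^{-1/4}\le(1+y^2/4)^{-2},
\]
and $e^{-y^2/2}$ obeys the same integrable bound. The Fourier inversion formula and the inequality $|e^a-e^b|\le\abs{a-b}\max\{|e^a|,|e^b|\}$ now yield
\[
\abs{P(F\le x)-\Phi(x)}\le\frac1{2\pi}\int_{\Rnum}\frac{|e^{g(y)}-e^{-y^2/2}|}{\abs{y}}\,\dif y\le\frac{2\kappa}{3\pi}\int_{\Rnum}\frac{y^2\,\dif y}{(1+y^2/4)^2}=\frac{8\kappa}{3}.\qedhere
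\]
\end{proof}

\section{Proof of Theorem \ref{main}}\label{sec prf}

From now on $X$ is the solution of \eqref{fOU}, $R$ is its covariance, $Q=\int_0^TX_t^2\,\dif t$, and $T$ is large. Note that $Q>0$ almost surely. We first check that
\begin{equation}\label{ratio}
\hat\theta_T-\theta=\frac{\E S_0-S_0}{Q},\qquad\text{where}\quad S_0=\theta Q+\tfrac12X_T^2.
\end{equation}
For $H=\frac12$, It\^o's formula gives $\int_0^TX_t\,\dif B_t^H=S_0-T/2$. For $H>\frac12$, the chain rule shows that the Young integral of $X$ against $B^H$ equals $S_0$. It exceeds the Skorohod integral by the deterministic quantity $H(2H-1)\int_0^T\!\int_0^te^{-\theta s}s^{2H-2}\,\dif s\,\dif t$; see \cite[Proposition 5.2.3]{Nua} or \cite{HN}. In both cases the Skorohod integral is centered and differs from $S_0$ by a constant. Thus it equals $S_0-\E S_0$, and \eqref{ratio} follows from \eqref{LSE}.

To treat all $H$ together, let $L_T=1$ if $H<\frac34$ and $L_T=\log T$ if $H=\frac34$ (in which case $\beta=0$). Set
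\[
\eps=\sqrt{\frac{\sigma_H^2L_T}{\theta T}},\qquad\rho=\frac{1}{T^{\beta}L_T},\qquad W=\frac{\hat\theta_T-\theta}{\theta\eps}.
\]
Both \eqref{bound1} and \eqref{bound2} then read $\sup_z\abs{P(W\le z)-\Phi(z)}=O(\rho)$. Clearly $\rho\to0$ and
\begin{equation}\label{scales}
\eps=O(\rho),\qquad 1\le L_T=O(T\eps^2)=O(T\eps\rho).
\end{equation}

We need two lemmas. The first compares $R$ with $r$.

\begin{lem}\label{cov}
Let $w(t)=(1+\abs{t})^{-(1+\beta)/2}$. For $s,t\ge0$,
\begin{equation}\label{cov1}
\abs{r(t)}\le Cw(t),\qquad\abs{R(s,t)-r(t-s)}\le Cw(s)w(t),\qquad\abs{R(s,t)}\le Cw(t-s).
\end{equation}
Moreover,
\begin{equation}\label{cov2}
\int_0^Tw(t)^2\,\dif t=O(L_T),\qquad\int_0^Tw(t)^{3/2}\,\dif t=O(T^{1/4-\beta/2}).
\end{equation}
\end{lem}

\begin{proof}
The first bound in \eqref{cov1} follows from \eqref{tail}, because $r$ is bounded and $\beta\le3-4H$. The second follows from the first, from $e^{-\theta t}\le Cw(t)$ and from
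\[
R(s,t)-r(t-s)=e^{-\theta(s+t)}r(0)-e^{-\theta s}r(t)-e^{-\theta t}r(s).
\]
The third follows from the other two, since $w(s)w(t)\le w(t-s)$.

The first estimate in \eqref{cov2} is immediate. For the second, use $w(t)^{3/2}=(1+t)^{-9/8}$ if $\beta=\frac12$, and $w(t)^{3/2}\le t^{-3/4-\beta/2}$ if $\beta<\frac12$.
\end{proof}

The second lemma shows that $\eps$ is asymptotically the ratio $\sd(Q)/\E Q$.

\begin{lem}\label{moments}
We have $\E Q=r(0)T\,(1+O(\rho))$ and $\sd(Q)=r(0)T\eps\,(1+O(\rho))$.
\end{lem}

\begin{proof}
Since $X$ is centered Gaussian, $\E Q=\int_0^TR(t,t)\,\dif t$ and $\sd(Q)=\sqrt2\,\|R\|_{L^2([0,T]^2)}$. By Lemma~\ref{cov} and the triangle inequality, replacing $R(s,t)$ by $r(t-s)$ changes each of these by $O(L_T)$. Thus
\[
\E Q=r(0)T+O(L_T),\qquad\sd(Q)=\sqrt{TV_T}+O(L_T),\qquad V_T=4\int_0^T\Big(1-\frac tT\Big)r(t)^2\,\dif t.
\]
In view of \eqref{scales} and $T^{-\beta}=L_T\rho$, it remains to prove that
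\begin{equation}\label{VT}
V_T=\theta^{-1}r(0)^2\sigma_H^2L_T+O(T^{-\beta}).
\end{equation}
We shall use Euler's beta integral
\begin{equation}\label{euler}
\int_{\Rnum}\frac{\abs{x}^{2a-1}}{(\theta^2+x^2)^n}\,\dif x=\theta^{2a-2n}\,\Gamma(a)\Gamma(n-a),\qquad n=1,2,\quad0<a<n.
\end{equation}
With \eqref{spec} it gives $r(0)=c_H\theta^{-2H}\pi/\sin\pi H=H\Gamma(2H)\theta^{-2H}$.

Suppose that $H=\frac34$. By \eqref{tail}, $r(t)^2=\frac{9}{64\theta^4t}+O(t^{-3})$, so $V_T=\frac{9}{16\theta^4}\log T+O(1)$. This is \eqref{VT}, because $r(0)^2=\frac{9\pi}{64\theta^3}$ and $\sigma_H^2=\frac4\pi$.

Suppose that $H<\frac34$. Then $0<\beta<1$ and $r(t)^2\le Ct^{-1-\beta}$, so
\[
0\le4\int_0^\infty r(t)^2\,\dif t-V_T\le C\int_0^\infty\min\Big\{\frac tT,1\Big\}\,t^{-1-\beta}\,\dif t=O(T^{-\beta}).
\]
To identify the constant, apply Plancherel's theorem to \eqref{spec} and use \eqref{euler}:
\begin{align*}
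\frac{4\theta}{r(0)^2}\int_0^\infty r(t)^2\,\dif t&=\frac{4\pi\theta c_H^2}{r(0)^2}\int_{\Rnum}\frac{\abs{x}^{2-4H}}{(\theta^2+x^2)^2}\,\dif x\\
&=\frac{4\sin^2\pi H}{\pi}\,\Gamma\big(\tfrac32-2H\big)\Gamma\big(\tfrac12+2H\big)=(4H-1)\Big(1-\frac1{\cos2\pi H}\Big).
\end{align*}
The last step is the reflection formula $\Gamma(1-x)\Gamma(1+x)=\pi x/\sin\pi x$ at $x=2H-\frac12$. The same formula at $x=4H-2$ and $x=2H-1$ shows that the quotient of Gamma functions in \eqref{sigma} equals $-1/\cos2\pi H$. So the right-hand side is $\sigma_H^2$, and \eqref{VT} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Put $z_*=1/(2\eps)$. First let $\abs{z}\le z_*$; all estimates below are uniform in such $z$. With $\delta_T$ the unit mass at $T$, define
\[
\mu(\dif t)=\theta(1+\eps z)\,\dif t+\tfrac12\delta_T(\dif t),\qquad S=\int_{[0,T]}X_t^2\,\mu(\dif t)=S_0+\theta\eps zQ.
\]
The measure $\mu$ is positive, since $\frac12\le1+\eps z\le\frac32$. By \eqref{ratio}, $W\le z$ holds if and only if $S\ge\E S_0=\E S-\theta\eps z\,\E Q$. Therefore
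\begin{equation}\label{exact}
P(W\le z)=P\Big(\frac{\E S-S}{\sd(S)}\le\frac zq\Big),\qquad\text{where}\quad q=\frac{\sd(S)}{\theta\eps\,\E Q}.
\end{equation}

As $\sd(X_T^2)=\sqrt2R(T,T)$ is bounded, the triangle inequality gives $\sd(S)=\theta(1+\eps z)\sd(Q)+O(1)$. By Lemma~\ref{moments} and \eqref{scales},
\[
q=1+\eps z+O(\rho).
\]
In particular, for large $T$ we have $\frac14\le q\le2$ and $\sd(S)\ge c\sqrt{TL_T}$. The mean value theorem gives
\begin{equation}\label{err1}
\abs{\Phi(z/q)-\Phi(z)}\le4\abs{q-1}\abs{z}e^{-z^2/8}\le C\rho\,(1+\abs{z})\abs{z}e^{-z^2/8}\le C\rho.
\end{equation}

The total mass of $\mu$ is $O(T)$, and Lemma~\ref{cov} shows that for every $t\in[0,T]$,
\[
\int\abs{R(s,t)}^{3/2}\mu(\dif s)\le C\Big(1+\int_0^Tw(s)^{3/2}\,\dif s\Big)\le CT^{1/4-\beta/2}.
\]
Hence \eqref{exact} and Proposition~\ref{quad} give
\begin{equation}\label{err2}
\abs{P(W\le z)-\Phi(z/q)}\le C\,\frac{T\cdot T^{1/2-\beta}}{(TL_T)^{3/2}}\le C\rho.
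\end{equation}
Adding \eqref{err1} and \eqref{err2}, we obtain $\abs{P(W\le z)-\Phi(z)}\le C\rho$ for $\abs{z}\le z_*$.

Finally, let $z<-z_*$. By monotonicity and the bound at $-z_*$, both $P(W\le z)$ and $\Phi(z)$ lie in $[0,\,\Phi(-z_*)+C\rho]$. For $z>z_*$, the bound at $z_*$ places $P(W>z)$ and $1-\Phi(z)$ in the same interval. Since $\Phi(-z_*)\le z_*^{-2}=4\eps^2=O(\rho)$, the estimate holds for all real $z$. This proves \eqref{bound1} and \eqref{bound2}.
\end{proof}

\end{document}
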